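# A complexity dichotomy and a tight approximation ratio for linear assignment interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract** In the linear assignment interdiction problem, a leader pays to delete vertices of a bipartite graph, a follower picks a maximum-profit matching in what remains, and the leader pays for this matching according to separate edge costs. Stozhkov, Boginski, Prokopyev and Pasiliao proved the problem strongly *NP*-hard and solved it for unit edge costs. We determine its complexity for every finite set $\Gamma$ of allowed nonnegative rational (cost, profit) pairs, with arbitrary nonnegative deletion costs, in both the optimistic and the pessimistic case. The answer depends on a set of prices generated from $\Gamma$ by repeated subtraction. If the leader's cost is monotone on this set, then the problem is solvable in strongly polynomial time. Otherwise it is strongly *NP*-hard and has no polynomial-time approximation scheme unless $P=NP$. One algorithm solves all the monotone cases. It is also a $\kappa$-approximation whenever, up to a common scale, every edge cost lies between the edge's profit and $\kappa$ times that profit. For every fixed rational $\kappa>1$, attaining a smaller factor on these instances is *NP*-hard. Without this restriction, it is *NP*-hard even to decide whether the optimal value is zero.

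**Keywords** Bilevel programming · Assignment interdiction · Complexity dichotomy · Approximation algorithms

## 1 Introduction

In a bilevel problem, a *leader* commits to a decision and a *follower* responds by solving an optimization problem that depends on it (Colson et al. 2007). If the follower has several optimal responses, then the *optimistic* case selects the best one for the leader and the *pessimistic* case selects the worst. Interdiction models are bilevel problems in which the leader removes some of the follower's resources (Wood 1993).

We study the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Let $G=(V\cup U,E)$ be a bipartite graph with $|V|=|U|=n$. Deleting $i\in V$ costs $a_i$, and deleting $j\in U$ costs $b_j$. Edge $(i,j)$ has a *cost* $c_{ij}$ for the leader and a *profit* $d_{ij}$ for the follower. Writing $I$ and $J$ for the retained vertices, and $w(S)$ for the sum of a vector $w$ over a set $S$, the problem is

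$$\textbf{LAIP:}\quad \min_{I\subseteq V,\ J\subseteq U}\ \phi(I,J)=a(V\setminus I)+b(U\setminus J)+c(M)\tag{1a}$$

$$\text{s.t.}\quad M\in\operatorname{argmax}\{d(M') : M'\text{ is a matching of }G[I\cup J]\},\tag{1b}$$

where ties in (1b) are broken optimistically or pessimistically. We make two assumptions.

**A1.** All data are nonnegative rationals.

**A2.** $G$ is a complete bipartite graph.

Assumption **A2** loses nothing, since a missing edge acts like an edge with $c_{ij}=d_{ij}=0$. We call $(c_{ij},d_{ij})$ the *type* of the edge. We write **LAIP**$(\Gamma)$ for the instances whose edge types all lie in $\Gamma$; deletion costs are unrestricted. Including $(0,0)$ in $\Gamma$ thus allows arbitrary bipartite graphs.

Stozhkov et al. (2016) prove that **LAIP** is strongly *NP*-hard, using five edge types and costs that grow with $n$. They also solve the case $\Gamma=\{(1,1)\}$ by a closed formula and by a greedy method. We know of no later result on the cases between these two, or on the approximability of **LAIP**.

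Theorem 1 below classifies every finite $\Gamma$ as strongly polynomial or strongly *NP*-hard, by a decidable criterion. For example, two edge types always give a polynomial problem, while three types with costs and profits in $\{1,2\}$ can give a hard one. Theorem 2 gives the best polynomial-time approximation ratio, assuming $P\ne NP$, in terms of how far the costs are from being proportional to the profits.

Several related models have been studied. In *matching interdiction* (Zenklusen 2010; Dinitz and Gupta 2013), both players use the same weights and deletions are limited by a budget. In the *bilevel assignment problem* (Gassner and Klinz 2009; Fischer et al. 2022), the leader selects edges instead of deleting vertices. For an edge-selection model, Buchheim et al. (2026) show that it is *NP*-hard to make the follower avoid a single given edge. Our reduction in Sect. 3.2 likewise lets one edge signal failure.

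We also use some known ideas. Shapley (1962) showed that, in the assignment problem, vertices on the same side are substitutes and vertices on opposite sides are complements. Zhou et al. (2026) study such properties for network interdiction. Tractability for $c=d$ follows directly from Shapley's result and submodular minimization, and we do not regard that step as new. Recursion (3) below is familiar from random assignment problems (Aldous 2001). Bérczi et al. (2022) show that maximum-weight matchings are lexicographically maximal once distinct weights differ by a factor greater than two, which accounts for one of our tractable families. Our contributions are the general criterion, the proof that every violation of it causes hardness, and the tight approximation ratio.

Section 2 defines the criterion and states the theorems. Section 3 proves the hardness results, and Sect. 4 presents the algorithm. Section 5 evaluates the criterion in explicit cases, and Sect. 6 lists open questions.

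## 2 Edge types and prices

Fix either the optimistic or the pessimistic case. For $p\in\mathbb Q^2$, let $c(p)$ and $d(p)$ denote its first and second coordinates. Write $p\prec q$ if $d(p)<d(q)$, or if $d(p)=d(q)$ and

- $c(p)>c(q)$ in the optimistic case;
- $c(p)<c(q)$ in the pessimistic case.

This total order is preserved by translations and by positive scalings. The follower's response is a matching whose sum of edge types is $\prec$-largest. All maxima of vectors refer to $\prec$.

In the optimistic case, an edge of type $(c,0)$ with $c>0$ is never used. Replacing its type by $(0,0)$ does not change $\phi$, and we assume that this has been done in $\Gamma$ and in the instance. Then all types are $\succeq0$.

Let $\Gamma$ be finite and nonempty, and let $t_0$ be its $\prec$-smallest element. Put

$$c_0=c(t_0),\qquad \Gamma_0=\{t-t_0 : t\in\Gamma\},\qquad h=\max\Gamma_0 .$$

We call $t-t_0$ the *weight* of an edge of type $t$.

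**Definition 1** The *price set* $R=R(\Gamma)$ is the smallest subset of $\mathbb Q^2$ such that $0\in R$ and

$$s\in\Gamma_0,\quad p\in R,\quad p\preceq s\quad\Longrightarrow\quad s-p\in R .$$

The set $\Gamma$ is *monotone* if $c$ is nondecreasing on $(R,\prec)$ or nonincreasing on $(R,\prec)$.

Note that $\Gamma_0\subseteq R$. Moreover, every $p\in R$ satisfies $0\preceq p\preceq h$ and $h-p\in R$.

**Theorem 1** *Fix the optimistic or the pessimistic case, and let $\Gamma\subset\mathbb Q_+^2$ be finite and nonempty.*

*(i) If $\Gamma$ is monotone, then Algorithm 1 solves* **LAIP**$(\Gamma)$ *in strongly polynomial time. Neither the algorithm nor its time bound depends on $\Gamma$.*

*(ii) Otherwise,* **LAIP**$(\Gamma)$ *is strongly NP-hard and, unless $P=NP$, has no polynomial-time approximation scheme. This holds even if only vertices of $V$ may be deleted.*

Since the algorithm does not depend on $\Gamma$, infinite sets are classified too. Algorithm 1 is exact if every finite subset of $\Gamma$ is monotone, and (ii) applies otherwise.

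For $\kappa\ge1$, call an instance *$\kappa$-proportional* if there is $\theta>0$ with $\theta d_{ij}\le c_{ij}\le\kappa\theta d_{ij}$ for all edges.

**Theorem 2** *The following hold in both the optimistic and the pessimistic case.*

*(i) On $\kappa$-proportional instances, Algorithm 1 returns a solution of value at most $\kappa$ times the optimum.*

*(ii) For all fixed rationals $1\le\kappa'<\kappa$, it is NP-hard to approximate $\kappa$-proportional instances within $\kappa'$, even with polynomially bounded integer data.*

*(iii) For $\Gamma=\{(0,0),(0,3),(0,4),(1,4),(1,9)\}$ and deletion costs in $\{0,1\}$, it is NP-hard to decide whether the optimal value is zero. Hence no approximation factor is attainable for general* **LAIP** *in polynomial time unless $P=NP$.*

We first explain why $R$ appears. For a graph $H$ with edge weights $s_e\in\Gamma_0$, let $F(H)$ be the maximum weight of a matching. Types and weights are $\succeq 0$ and $G$ is complete. Hence, for either of them, some maximum matching of $G[I\cup J]$ has $\min\{|I|,|J|\}$ edges. Consequently,

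$$\phi(I,J)=a(V\setminus I)+b(U\setminus J)+c_0\min\{|I|,|J|\}+c\big(F(G[I\cup J])\big).\tag{2}$$

Edges of weight $0$ can be ignored when computing $F$. Define the *price* of a vertex $v$ in $H$ as $\pi_H(v)=F(H)-F(H-v)$.

**Lemma 1** *Every price $\pi_H(v)$ lies in $R$. Conversely, every $p\in R$ is the price of an end vertex of some path with weights in $\Gamma_0$.*

*Proof* A matching either misses $v$ or contains an edge $uv$. Therefore,

$$\pi_H(v)=\max\Big(\{0\}\cup\{s_{uv}-\pi_{H-v}(u) : uv\in E(H)\}\Big),\tag{3}$$

and the first claim follows by induction on the number of vertices. For the second, a single vertex has price $0$. If an end of a path has price $p\preceq s$ and we extend the path there by an edge of weight $s$, then the new end has price $s-p$ by (3). □

Although $R$ may be infinite, monotonicity is decidable. Scale $\Gamma$ to be integral. If $\Gamma$ is monotone, then both coordinates are monotone along $R$, which runs from $0$ to $h$. Hence

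$$|R|\le 1+|c(h)|+d(h).\tag{4}$$

It therefore suffices to generate $R$ until it either exceeds this bound or closes, and to inspect it in the latter event. This takes pseudo-polynomial time.

## 3 Computational complexity issues

### 3.1 Non-monotone edge costs

We first locate three prices at which the cost falls and then rises. The last inequality in the lemma will ensure that our deletion costs are nonnegative.

**Lemma 2** *If $\Gamma$ is not monotone, then there are $p\prec q\prec r$ in $R$ with*

$$c(q)<c(p),\qquad c(q)<c(r),\qquad c_0+c(h-r)\ge0 .$$

*Proof* If some $q\in R$ has $c(q)<\min\{0,c(h)\}$, take $p=0$ and $r=h$.

Otherwise, applying the reverse inequality to both $x$ and $h-x$ gives

$$\min\{0,c(h)\}\le c(x)\le\max\{0,c(h)\}\qquad\forall x\in R .$$

Both $c_0$ and $c_0+c(h)$ are costs of types in $\Gamma$, so they are nonnegative. Thus $c_0+c(h-r)\ge0$ for every $r\in R$.

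Suppose that $c(h)\ge0$. As $c$ is not nondecreasing, there are $p\prec q$ with $c(p)>c(q)$. Then $c(h)\ge c(p)>c(q)$, so we can take $r=h$.

Suppose that $c(h)<0$. As $c$ is not nonincreasing, there are $q\prec r$ with $c(q)<c(r)$. Then $0\ge c(r)>c(q)$, so we can take $p=0$. □

We reduce from *maximum cut* in graphs of maximum degree three. This problem is *NP*-hard (Yannakakis 1978) and has no polynomial-time approximation scheme unless $P=NP$ (Alimonti and Kann 2000).

**Proposition 1** *Theorem 1(ii) holds.*

*Proof* Take $p,q,r$ from Lemma 2 and define the positive constants

$$A=c(r)-c(q),\quad B=c(p)-c(q),\quad \gamma=\tfrac12\min\{A,B\},\quad \rho=A-\gamma,\quad \delta=\gamma/4 .$$

Note that $\delta\le\rho$.

Let $Q$ be a graph with $m$ vertices, maximum degree at most three and no isolated vertex. For each vertex $v$ of $Q$, introduce $X_v=\{x_{v,0},x_{v,1}\}$, and let $X=\bigcup_vX_v$. For each edge $uv$ of $Q$, put the two pairs $\{x_{u,0},x_{v,1}\}$ and $\{x_{u,1},x_{v,0}\}$ into a family $\mathcal P$. Each element of $X$ lies in at most three pairs of $\mathcal P$.

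For $W\subseteq X$, let $g(W)$ be the number of sets $X_v$ that meet $W$, and let $e(W)$ be the number of pairs of $\mathcal P$ contained in $W$. If $W$ has exactly one element in each $X_v$, then it encodes a cut of $Q$ of size $e(W)$.

*Construction.* The *core* of $G$ consists of $X\subseteq U$ and the following vertices of $V$:

- for each vertex $v$ of $Q$, a vertex $z_v$ adjacent to both elements of $X_v$;
- for each $x\in X$, a vertex $y_x$ adjacent to $x$;
- for each $f\in\mathcal P$, a vertex $y_f$ adjacent to both elements of $f$.

All these edges have weight $h$. Let $Z$ be the set of the vertices $z_v$, and let $Y$ be the set of the vertices $y_x$ and $y_f$. Put

$$\pi_w=p\ \ (w\in X),\qquad \pi_w=h-q\ \ (w\in Z),\qquad \pi_w=h-r\ \ (w\in Y).$$

Using Lemma 1, attach to each core vertex $w$ its own path $P_w$, of which $w$ is an end with price $\pi_w$. The graph remains bipartite. Balance the sides with isolated vertices, and give all remaining pairs in $V\times U$ weight $0$, that is, type $t_0$. Since $\Gamma$ is fixed, $n=O(m)$.

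Put $\rho_y=\rho$ for the vertices $y_x$ and $\rho_y=\delta$ for the vertices $y_f$. The deletion cost of $y\in Y$ is

$$a_y=c_0+c(h-r)+\rho_y>0 .$$

Every other vertex has deletion cost $2nc_{\max}+1$, where $c_{\max}$ is the largest cost in $\Gamma$. As $\phi(V,U)\le nc_{\max}$, a solution within a factor two of the optimum deletes only vertices of $Y$. We consider only solutions of this kind, and denote the retained part of $Y$ by $Y'$.

*The follower's problem.* The path $P_w$ contributes $F(P_w-w)$ if $w$ is deleted or matched inside the core. Otherwise it contributes $F(P_w-w)+\pi_w$. Hence the value of $F$ on the retained graph is

$$\sum_{w\in X\cup Z\cup Y}F(P_w-w)+\sum_{w\in X\cup Z\cup Y'}\pi_w+\max_M\sum_{ww'\in M}(h-\pi_w-\pi_{w'}),$$

where $M$ ranges over the matchings of the retained core. In the last sum, an edge at $Z$ contributes $\alpha=q-p$ and an edge at $Y'$ contributes $\beta=r-p$. We have

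$$0\prec\alpha\prec\beta,\qquad c(\alpha)=-B,\qquad c(\beta)=A-B .$$

Fix a maximizing $M$, and let $W\subseteq X$ be the set of vertices matched to $Y'$. By the optimality of $M$, the vertex $z_v$ is matched exactly when $X_v\not\subseteq W$. The number of sets $X_v$ contained in $W$ is $|W|-g(W)$. So the first coordinate of the maximum equals

$$(A-B)|W|-B\big(m-|W|+g(W)\big)=A|W|-Bg(W)-Bm .$$

In (2) we have $J=U$, so the minimum there is $|I|$. Apart from its effect on $M$, retaining $y\in Y$ changes (2) by $-a_y+c_0+c(h-r)=-\rho_y$. Therefore,

$$\phi=K+A|W|-Bg(W)-\sum_{y\in Y'}\rho_y ,\tag{5}$$

where $K$ is independent of $Y'$ and is computable in polynomial time.

*Bounding the last sum.* No matching can have one more edge at $Y'$ than $M$ and at most one fewer edge at $Z$, since it would gain at least $\beta-\alpha\succ0$. This has two consequences.

(a) An unmatched $y\in Y'$ has all its core neighbors in $W$. Otherwise we could match it to a neighbor outside $W$, dropping at most one edge at $Z$. In particular, $y_x\in Y'$ implies $x\in W$.

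(b) Let $y_f\in Y'$ with $f\not\subseteq W$. By (a), $y_f$ is matched, say to $x$. Then $f=\{x,x'\}$ with $x'\notin W$, and we claim that $y_x\notin Y'$. Otherwise $y_x$ is unmatched, and we could replace $y_fx$ by $y_fx'$ and $y_xx$, dropping at most one edge at $Z$.

The vertices $y_f\in Y'$ with $f\subseteq W$ contribute at most $\delta e(W)$ to the sum in (5). Charge each $y_x\in Y'$ to $x$, and each remaining $y_f\in Y'$ to its partner in $M$. By (a) and (b), only elements of $W$ are charged, each at most once. Every charge is at most $\rho$. Hence

$$\phi\ge K+\Psi(W),\qquad\text{where}\quad \Psi(W)=\gamma|W|-Bg(W)-\delta e(W).\tag{6}$$

Conversely, given any $W_0\subseteq X$, let

$$Y'=\{y_x : x\in W_0\}\cup\{y_f : f\in\mathcal P,\ f\subseteq W_0\}.$$

All core neighbors of $Y'$ lie in $W_0$, so (a) gives $W=W_0$. By (5), this solution has $\phi=K+\Psi(W_0)$.

*Recovering a cut.* If $X_v\subseteq W$, then removing one element of $X_v$ from $W$ changes $\Psi$ by at most $-\gamma+3\delta<0$. If $X_v\cap W=\emptyset$, then adding one element changes $\Psi$ by at most $\gamma-B<0$. So $W$ can be turned into the encoding of a cut without increasing $\Psi$.

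Put $K'=K+(\gamma-B)m$. We have shown that each solution yields, in polynomial time, a cut of some size $\xi$ with $\phi\ge K'-\delta\xi$. Also, each cut of size $\xi$ yields a solution with $\phi=K'-\delta\xi$. Thus the optimal value is $\phi^*=K'-\delta\xi^*$, where $\xi^*$ is the maximum size of a cut. All data are $O(m)$ and have fixed denominators, which proves strong *NP*-hardness.

Finally, $\phi^*\le nc_{\max}=O(m)$ and $\xi^*\ge|E(Q)|/2\ge m/4$. For $\eta\le1$, a solution of value at most $(1+\eta)\phi^*$ therefore gives a cut of size

$$\xi\ge\xi^*-\eta\phi^*/\delta\ge(1-O(\eta))\,\xi^* .$$

An approximation scheme for **LAIP**$(\Gamma)$ would thus give one for maximum cut. □

### 3.2 Limits of approximation

The next reduction is from 3SAT (Garey and Johnson 1979). It concentrates the effect of any violated constraint on one edge.

**Proposition 2** *Parts (ii) and (iii) of Theorem 2 hold.*

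*Proof* Given a formula, put a vertex $\ell$ in $V$ for each literal. Put a vertex $(C,\ell)$ in $U$ for each occurrence of a literal $\ell$ in a clause $C$. These vertices can be deleted at no cost. Join $(C,\ell)$ to the opposite literal $\bar\ell$ by a *conflict edge*.

The two literals of a variable form a *group*, and so do the occurrences in a clause. Let $N$ be the number of groups. Each group receives a *center* on the opposite side, joined to its members by *group edges*.

Add a path $w_1w_2w_3w_4$ with $w_1,w_3\in V$ and $w_2,w_4\in U$. Join $w_1$ to the centers of all variables, and $w_4$ to the centers of all clauses, by *links*. Balance the graph with isolated vertices and give all other pairs type $(0,0)$; we ignore these pairs below.

The data depend on integers $L\ge2$ and $\Omega\ge1$. All vertices other than literals and occurrences have deletion cost $\Omega$. The edge data are as follows.

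| Edges | Profit | Cost for (ii) | Cost for (iii) |
|---|---|---|---|
| group edges | $4$ | $4$ | $0$ |
| links | $3$ | $3$ | $0$ |
| $w_1w_2$ and $w_3w_4$ | $L+1$ | $L+1$ | $0$ |
| $w_2w_3$ | $2L$ | $\Omega$ | $\Omega$ |
| conflict edges | $\max\{9,\Omega\}$ | $\Omega$ | $\Omega$ |

Consider a solution that deletes only literals and occurrences. If some conflict edge survives, then every optimal response contains a conflict edge. Otherwise we could insert the surviving one, gaining at least $9$ and losing at most two group edges of profit $4$.

Now suppose that no conflict edge survives, and let $N'$ be the number of groups with a retained member. The best profit of a matching that avoids $w_2w_3$ is $2L+2+4N'$. Indeed, it has at most $N'$ group edges, and the edges at $w_1$ and $w_4$ each have profit at most $L+1$. This bound is attained.

- If $N'=N$, then a matching containing $w_2w_3$ has profit at most $2L+4N$, because each of its other edges covers a center. So no optimal response contains $w_2w_3$.
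- If $N'<N$, then $w_2w_3$, together with $N'$ group edges and a link to the center of an emptied group, has profit $2L+4N'+3$. So every optimal response contains $w_2w_3$.

It follows that a solution of value less than $\Omega$ leaves no conflict edge and retains a member of every group. Such a solution gives a satisfying assignment. To see this, make one retained literal of each variable true. Every clause $C$ has a retained occurrence $(C,\ell)$. Then $\bar\ell$ is deleted, so $\ell$ is true.

Conversely, given a satisfying assignment, retain exactly the true literals and their occurrences, along with all vertices of deletion cost $\Omega$. No conflict edge survives and $N'=N$, so the follower avoids $w_2w_3$. The leader pays $2L+2+4N$ with the costs for (ii), and $0$ with the costs for (iii). These conclusions hold for every optimal response, so tie-breaking is irrelevant.

For (iii), take $L=2$ and $\Omega=1$.

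For (ii), take $\Omega=2\kappa L$, where $L\ge5$ is a multiple of the denominator of $\kappa$ satisfying $L=O(N)$ and $L>\kappa'(2N+1)/(\kappa-\kappa')$. The instance is $\kappa$-proportional with $\theta=1$, and $\Omega>\kappa'(2L+2+4N)$. A $\kappa'$-approximation would therefore decide satisfiability. □

## 4 Solution algorithm

### 4.1 Basic scheme

We replace the follower by two extreme followers, one who maximizes the leader's cost and one who minimizes it. Let $\nu(I,J)$ be the maximum of $c(M)$ over all matchings $M$ of $G[I\cup J]$. Let $\underline\nu(I,J)$ be the minimum of $c(M)$ over those with exactly $\min\{|I|,|J|\}$ edges. Define

$$\phi^+(I,J)=a(V\setminus I)+b(U\setminus J)+\nu(I,J),$$

$$\phi^-(I,J)=a(V\setminus I)+b(U\setminus J)+\underline\nu(I,J).$$

**Algorithm 1**

1. In the optimistic case, set $c_{ij}=0$ wherever $d_{ij}=0$.
2. Compute a minimizer $(I^+,J^+)$ of $\phi^+$.
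3. Compute a minimizer $(I^-,J^-)$ of $\phi^-$.
4. Return whichever of the two has the smaller value of $\phi$.

**Proposition 3** *Algorithm 1 can be implemented in strongly polynomial time.*

*Proof* For Step 2, we include a short proof of the set form of Shapley's (1962) inequality. By linear programming duality and the integrality of the bipartite matching polytope,

$$\nu(I,J)=\min\{\lambda(I)+\mu(J) : \lambda,\mu\ge0,\ \ \lambda_i+\mu_j\ge c_{ij}\ \ \forall i\in V,\ j\in U\}.$$

The constraints at deleted vertices do no harm, as their variables can be made large at no cost.

Let $(\lambda,\mu)$ and $(\lambda',\mu')$ be optimal for $(I,J)$ and $(I',J')$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Both $(\lambda\wedge\lambda',\mu\vee\mu')$ and $(\lambda\vee\lambda',\mu\wedge\mu')$ are feasible. Comparing coordinates gives

$$(\lambda\wedge\lambda')(I\cup I')+(\lambda\vee\lambda')(I\cap I')\le\lambda(I)+\lambda'(I'),$$

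and likewise for $\mu$ with $J$ and $J'$. Hence

$$\nu(I\cup I',J\cap J')+\nu(I\cap I',J\cup J')\le\nu(I,J)+\nu(I',J').$$

Thus $\phi^+$ is a submodular function of the set $I\cup(U\setminus J)$. Such a function can be minimized with polynomially many evaluations and arithmetic operations (Iwata et al. 2001; Schrijver 2000). Each evaluation is an assignment problem, which the Hungarian method solves in strongly polynomial time (Burkard et al. 2009).

For Step 3, note that $\phi^-(I,U)\le\phi^-(I,J)$ whenever $|I|\le|J|$, and symmetrically. So it suffices to minimize $\phi^-(I,U)$ and $\phi^-(V,J)$. We have

$$\min_{I}\phi^-(I,U)=\min_{M\text{ perfect}}\ \sum_{(i,j)\in M}\min\{a_i,c_{ij}\}.$$

Indeed, a matching that covers $I$ extends to a perfect one. Conversely, given a perfect matching, we can retain exactly those $i$ whose edge has $c_{ij}\le a_i$. The other side is symmetric, so Step 3 consists of two assignment problems.

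Step 4 consists of two assignment problems over $(\mathbb Q^2,\prec)$. The Hungarian method applies here because it only adds, subtracts and compares weights. □

**Proposition 4** *Theorem 2(i) holds.*

*Proof* Step 1 does not alter a $\kappa$-proportional instance. Let $(I^*,J^*)$ be optimal, with response $M^*$. Every matching $M$ of $G[I^*\cup J^*]$ satisfies

$$c(M)\le\kappa\theta d(M)\le\kappa\theta d(M^*)\le\kappa c(M^*).$$

Since $\phi\le\phi^+$ everywhere, we obtain

$$\phi(I^+,J^+)\le\phi^+(I^+,J^+)\le\phi^+(I^*,J^*)\le\kappa\,\phi(I^*,J^*).\qquad\square$$

### 4.2 Special case: monotone edge costs

For monotone $\Gamma$, the actual follower is indistinguishable, as far as the leader's cost is concerned, from one of the two extreme followers.

**Proposition 5** *If $c$ is nondecreasing on $R$, then $\phi=\phi^+$ for every instance of* **LAIP**$(\Gamma)$. *If $c$ is nonincreasing on $R$, then $\phi=\phi^-$. Consequently, Theorem 1(i) holds.*

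*Proof* Let $\psi\in\{c,-c\}$ be nondecreasing on $R$. For a graph $H$ with weights $s_e\in\Gamma_0$, let $F_\psi(H)$ be the maximum weight of a matching under the scalar weights $\psi(s_e)$. We claim that

$$\psi(F(H))=F_\psi(H).\tag{7}$$

Write $x_+=\max\{x,0\}$ for both vectors and numbers. For $s\in\Gamma_0$ and $p\in R$, we have $(s-p)_+\in R$ and

$$\psi\big((s-p)_+\big)=\big(\psi(s)-\psi(p)\big)_+ .\tag{8}$$

This is because $s$ and $p$ both lie in $R$. So $p\preceq s$ implies $\psi(p)\le\psi(s)$, while $p\succ s$ implies $\psi(p)\ge\psi(s)$.

We prove (7) by induction on the number of vertices; the empty graph is trivial. Pick a vertex $v$ of $H$. All prices lie in $R$ by Lemma 1, and $\psi$ commutes with maxima on $R$. Applying $\psi$ to (3) and using (8) gives

$$\psi(\pi_H(v))=\max\Big(\{0\}\cup\{\psi(s_{uv})-\psi(\pi_{H-v}(u)) : uv\in E(H)\}\Big).$$

By induction, $\psi(\pi_{H-v}(u))=F_\psi(H-v)-F_\psi(H-v-u)$. The scalar version of (3) then shows that the right-hand side equals $F_\psi(H)-F_\psi(H-v)$. Adding $\psi(F(H-v))=F_\psi(H-v)$ proves (7).

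Now let $H=G[I\cup J]$ and $k=\min\{|I|,|J|\}$. Since $\psi(s)\ge\psi(0)=0$ for all $s\in\Gamma_0$, the value $F_\psi(H)$ is attained by a matching with $k$ edges.

If $\psi=c$, then (7) gives

$$c_0k+c(F(H))=\max_{|M|=k}c(M)=\nu(I,J),$$

where the last step uses **A1** and **A2**. If $\psi=-c$, then it gives

$$c_0k+c(F(H))=\min_{|M|=k}c(M)=\underline\nu(I,J).$$

By (2), we have $\phi=\phi^+$ or $\phi=\phi^-$, respectively. So one of the two solutions compared in Step 4 is optimal. □

## 5 Explicit cases

In this section, "hard" means that Theorem 1(ii) applies.

*Collinear types.* If $\Gamma$ lies on a line after the replacement made in Sect. 2, then $R$ lies on the segment from $0$ to $h$, and $\Gamma$ is monotone. This covers every set of at most two types, as well as proportional costs and profits. On complete graphs with positive profits, it also covers costs that are any affine function of the profits, and arbitrary costs when the profit is constant.

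*Two edge types on arbitrary bipartite graphs.* Collinearity is far from necessary, as the following result shows.

**Proposition 6** *Let $\Gamma=\{(0,0),t_1,t_2\}$, where $t_i=(c_i,d_i)$ and $0<d_1<d_2$. Let $k$ be the largest integer with $k(t_2-t_1)\preceq t_2$. Then $\Gamma$ is monotone if and only if*

$$k(c_2-c_1)\le c_2\le(k+1)(c_2-c_1).$$

*Proof* Put $\tau=t_2-t_1$ and $\omega=t_2-k\tau$, so that $0\preceq\omega\prec\tau$. The maps $p\mapsto t_1-p$ and $p\mapsto t_2-p$ generate exactly the prices $j\tau$ and $t_2-j\tau$ with $0\le j\le k$. In increasing order, these are

$$0,\ \ \omega,\ \ \tau,\ \ \tau+\omega,\ \ \ldots,\ \ k\tau,\ \ k\tau+\omega=t_2 .$$

Since $c_2\ge0$, if $c$ is monotone on this list, then it is nondecreasing. That holds exactly when $c(\omega)\ge0$ and $c(\tau-\omega)\ge0$. □

For profits $(d_1,d_2)=(1,3)$, the problem is polynomial if $c_2\ge2c_1$ and hard otherwise. For profits $(3,5)$, it is polynomial if $\frac32c_1\le c_2\le2c_1$ and hard otherwise. Unit costs with any two distinct positive profits are hard.

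*Unit profits.* Suppose that $\Gamma=\{(0,0),t_1,t_2\}$, where $t_1\prec t_2$ both have profit one. Then $R$ contains $j(t_2-t_1)$ for every integer $j\ge0$, so (4) fails and the problem is hard. In particular, $\{(0,0),(0,1),(1,1)\}$ is hard in both the optimistic and the pessimistic case. So is its translate $\{(1,1),(1,2),(2,2)\}$, which has the same price set.

*The role of tie-breaking.* Each of the two cases can be hard while the other is polynomial.

- For $\{(0,0),(1,1),(3,2)\}$, Proposition 6 has $k=1$ in the pessimistic case and $k=2$ in the optimistic case. The former is polynomial and the latter is hard.
- For $\{(0,0),(1,0),(0,1)\}$, the optimistic case reduces to two types and is polynomial. The pessimistic case is hard, since the prices $(0,0)\prec(1,0)\prec(0,1)$ have costs $0,1,0$.

## 6 Concluding remarks

Assuming $P\ne NP$, a finite set of edge types makes **LAIP** polynomial exactly when the leader's cost is monotone on its price set. Under the same assumption, $\kappa$ is the best polynomial-time approximation ratio for $\kappa$-proportional instances.

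Two questions remain open. First, we do not determine the best approximation ratio for each fixed non-monotone $\Gamma$. Theorem 2 shows that some such sets admit a constant ratio while others admit none. Second, our test for monotonicity is only pseudo-polynomial, and it is natural to ask for a test that is polynomial in the binary length of $\Gamma$.
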